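\documentclass{amsart}

\usepackage{hyperref}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[The minimax regret of Bayesian trees]{The minimax regret of tree-structured Bayesian networks is \#P-hard to compute}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Normalized maximum likelihood, minimum description length, Bayesian networks, multinomial sums, counting complexity.}

\begin{abstract}
We prove that computing the normalized maximum likelihood of a tree-structured Bayesian network is \#P-hard, even when all parameters are written in unary. Two internal vertices suffice, whereas one internal vertex gives the tractable naive Bayes model. Under the Exponential Time Hypothesis, we also show that the exponent in the running time of dynamic programming is optimal up to a constant factor. The main tool is Hurwitz's multinomial identity, which lets us treat the number of values of a variable as a negative real number.
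\end{abstract}

\maketitle

\section{Normalized maximum likelihood in machine learning.}
\label{sec1}

Consider a statistical model on a finite set, and let $\widehat P(x)$ be the largest likelihood that the model gives to a sample $x$ of size $n$. The \textit{normalized maximum likelihood} (NML) distribution is $\widehat P(x)/C$, where
$$C:=\sum_x \widehat P(x).$$
Shtarkov \cite{SHT} showed that it is the minimax strategy for sequential prediction under the logarithmic loss, and that the minimax regret equals $\log C$. The same number is the complexity penalty in model selection by minimum description length (\cite{RIS}, \cite{GR}). Since the sum has exponentially many terms, using NML requires a faster way of evaluating it.

We are concerned with tree-structured Bayesian networks \cite{CL}, or \textit{Bayesian trees}. Such a model is given by a tree $\mathcal T$ with root $o$. Each vertex $u$ is a variable with $K_u$ possible values, and we call $K_u$ its \textit{arity}. The distribution of the root is arbitrary, as is the conditional distribution of each other vertex $u$ given its parent $u'$. For a sample $x$ of $n$ independent observations, let $n^u_j$ count the observations in which $u$ has value $j$, and let $n^u_{ij}$ count those in which, in addition, $u'$ has value $i$. Then
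\begin{equation}
\label{eqML}
\widehat P(x)=\prod_j \left(\frac{n^o_j}{n}\right)^{n^o_j}\ \prod_{u\neq o}\ \prod_{i,j}\left(\frac{n^u_{ij}}{n^{u'}_i}\right)^{n^u_{ij}}.
\end{equation}
Throughout, a power with exponent zero equals $1$. The root and the vertices that have children are called \textit{internal}, and the other vertices are \textit{leaves}.

A tree with a single vertex is a multinomial model, for which Kontkanen and Myllym\"aki \cite{KM} compute $C$ with a linear number of arithmetic operations. A tree with a single internal vertex is a naive Bayes model, for which polynomial time algorithms are also known (\cite{KWM}, \cite{MM1}). For general trees, Kontkanen, Wettig and Myllym\"aki \cite{KWM} gave a dynamic program, and Mononen and Myllym\"aki \cite{MM2} accelerated it using generating polynomials. These two algorithms run in polynomial time when the arities are bounded, but the degree of the polynomial grows with the arities. In structure learning, NML is therefore usually replaced by scores assembled from multinomial terms, such as factorized NML \cite{SRKM} and quotient NML \cite{SLJR}.

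\section{A computational problem.}

Define the \textit{size} of an instance to be $\sigma:=n+\sum_u K_u$, so that the sample size and the arities are written in unary. The algorithms of \cite{KWM} and \cite{MM2} leave the following question unanswered.

\begin{problem}
\label{prob}
Can the sum $C$ of a Bayesian tree be computed in time polynomial in $\sigma$?
\end{problem}

We show that the answer is negative unless $\mathrm{FP}=\#\mathrm{P}$, and in particular unless $\mathrm{P}=\mathrm{NP}$. Computing $C$ is \#P-hard as soon as there are two internal vertices, so tractability ends at naive Bayes. Moreover, if $K$ is the largest arity of an internal vertex, then the running time $\sigma^{O(K)}$ of dynamic programming cannot be improved to $\sigma^{o(K)}$ under the Exponential Time Hypothesis. The precise statement is Theorem \ref{mainthm}.

The closest published hardness result that we know of is due to Koivisto \cite{KOI}. It concerns the search for the best set of parents of a variable under the NML score, and the hard instance is encoded in the data. In Problem \ref{prob} there are no data, no probability tables and no cycles, so the instance has to be encoded in the shape of the tree and the arities. We will use the arities of the leaves. Two general devices in our reduction, polynomial interpolation and computation modulo small primes, go back to Valiant (\cite{VAL1}, \cite{VAL2}).

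\section{Solution of Problem \ref{prob}}

Both lower bounds come from the following reduction.

\begin{proposition}
\label{prop}
Given a graph with $v$ vertices and an integer $k$ with $5\le k\le v$, the number of $k$-cliques can be computed in time $v^{O(1)}$ with an oracle for $C$. The exponent does not depend on $k$, and the queries, written in unary, can all be taken from either one of the following classes:
\begin{enumerate}[\upshape (a)]
\item trees with two internal vertices;
\item trees of depth two in which the root has arity $k$ and the other internal vertices have arity $2$.
\end{enumerate}
\end{proposition}

\subsection{A weighted formulation.}

We first pass to a problem that looks more general. A \textit{weight} is a function $f:\{0,\dots,n\}\to\mathbb Q$ with $f(0)=1$ and $f(1)\neq0$. Given a weight $f_u$ at each vertex $u$ of a Bayesian tree, put
$$W_n:=\sum_x \widehat P(x)\prod_u\prod_{j=1}^{K_u} f_u(n^u_j).$$
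When all the weights are identically $1$, this is $C$. Our first lemma says that the weighted problem is no harder than the unweighted one.

\begin{lemma}
\label{lem1}
With an oracle for $C$, one can compute $W_n$ in time polynomial in $\sigma$ and in the binary length of the weights. Each query is obtained from $\mathcal T$ by attaching $n$ leaves of polynomially bounded arities to every vertex.
\end{lemma}

For $w=(w_1,\dots,w_k)$ and $r\ge0$, consider the integer polynomial
$$H_r(w):=\sum_{j_1+\dots+j_k=r}\frac{r!}{j_1!\cdots j_k!}\prod_{l=1}^k (j_lw_l)^{j_l}.$$
Our second lemma says that most of its terms disappear modulo a suitable prime.

\begin{lemma}
\label{lem2}
Let $p$ be an odd prime and let $t\ge0$. The following congruences hold coefficientwise modulo $p$:
\begin{align}
H_{1+pt}(w)&\equiv\sum_l w_l^{1+pt},\label{cong1}\\
H_{2+pt}(w)&\equiv\sum_l(2w_l)^{2+pt}+2\sum_{l<l'}w_lw_{l'}\,(w_l^p+w_{l'}^p)^t.\label{cong2}
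\end{align}
\end{lemma}

We postpone the proofs of the lemmas and first deduce the proposition.

\begin{proof}[Proof of Proposition \ref{prop}]
Identify the vertices of the graph with the elements of
$$V:=\{i+2vi^2: 1\le i\le v\}\subset[1,3v^3].$$
A sum of two elements of $V$, possibly equal, determines these elements up to order. Indeed, the residue of $(i+j)+2v(i^2+j^2)$ modulo $2v$ determines $i+j\in[2,2v]$, after which the sum determines $i^2+j^2$.

For $w\in V^k$, let $e(w)$ be the number of pairs $l<l'$ such that $\{w_l,w_{l'}\}$ is an edge. Consider the moments
$$M_m:=\sum_{w\in V^k}(1+e(w))^m\qquad\left(2\le m\le\tbinom k2+2\right).$$
Given these, a Vandermonde system yields the number of tuples with each value of $e(w)$. The number with $e(w)=\binom k2$ is $k!$ times the number of $k$-cliques. Each $M_m$ has $O(v^3)$ binary digits. By the Chinese remainder theorem, it therefore suffices to compute $M_m$ modulo a prime $p>6v^3$ in time polynomial in $p$. We do this once for each class of trees.

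\medskip
\noindent\textit{Class} (a). The sums of two elements of $V$ are smaller than $p$. By Lagrange interpolation modulo $p$, we can thus find $\Phi(y)=\sum_{t=0}^{p-1}\Phi_ty^t$, with coefficients in $\{0,\dots,p-1\}$, such that for all $a,b\in V$,
$$2ab\,\Phi(a+b)\equiv\begin{cases}1&\text{if $\{a,b\}$ is an edge},\\0&\text{otherwise}\end{cases}\pmod p.$$
In particular, $\Phi(2a)\equiv0$ for $a\in V$. Set
$$\varphi(0):=1,\qquad\varphi(1):=p,\qquad\varphi(2+pt):=\Phi_t\quad(0\le t<p),$$
and $\varphi(r):=0$ for all other $r$. By (\ref{cong2}) and Fermat's little theorem, every $w\in V^k$ satisfies, modulo $p$,
\begin{equation}
\label{eqedges}
\begin{aligned}
\sum_r\varphi(r)H_r(w)&\equiv1+\sum_l4w_l^2\,\Phi(2w_l)+\sum_{l<l'}2w_lw_{l'}\,\Phi(w_l+w_{l'})\\
&\equiv1+e(w).
\end{aligned}
\end{equation}

Let $\mathcal T$ consist of a root of arity $m$ and one child of arity $k$. Give them the respective weights
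$$f(r):=r!\,\varphi(r),\qquad g(s):=\frac1v\sum_{a\in V}a^s.$$
Group the samples according to their $m\times k$ table of counts $(n_{il})$, and denote its row sums by $r_i$ and its column sums by $c_l$. Since $\widehat P(x)=\prod_{i,l}(n_{il}/n)^{n_{il}}$, we get
\begin{align*}
v^k\,\frac{n^n}{n!}\,W_n&=\sum_{(n_{il})}\ \prod_{i,l}\frac{n_{il}^{n_{il}}}{n_{il}!}\ \prod_{i=1}^m r_i!\,\varphi(r_i)\ \sum_{w\in V^k}\prod_{l=1}^k w_l^{c_l}\\
&=\sum_{w\in V^k}\ \sum_{r_1+\dots+r_m=n}\ \prod_{i=1}^m\varphi(r_i)H_{r_i}(w).
\end{align*}
Now sum over $n$, with $W_0=1$. As $\varphi$ vanishes beyond $p^2$, Equation (\ref{eqedges}) gives
$$\sum_{n=0}^{mp^2}v^k\,\frac{n^n}{n!}\,W_n=\sum_{w\in V^k}\Big(\sum_r\varphi(r)H_r(w)\Big)^m\equiv M_m\pmod p.$$
Lemma \ref{lem1} computes the left-hand side with queries from class (a).

\medskip
\noindent\textit{Class} (b). This time, set
$$\psi(0):=1,\qquad\psi(1):=p,\qquad\psi(1+pa):=1\quad(a\in V),$$
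and $\psi(r):=0$ for all other $r$. Let $\mathcal T$ consist of a root of arity $k$ and $m$ children of arity $2$. The root has weight $f(r):=r!\,r^{(m-1)r}\psi(r)$. Each child has the weight $g$ defined by $g(0):=1$, $g(1):=p$ and, for $s\ge2$,
$$g(s):=\begin{cases}1&\text{if $s=2+p(a+b)$ for some edge $\{a,b\}$},\\1&\text{if $s\equiv k-2$ or $s\equiv k\pmod p$},\\0&\text{otherwise}.\end{cases}$$
Once the values of the root are fixed, the sum over the values of the children factors. Grouping by the counts $r_1,\dots,r_k$ of the root, we obtain
\begin{equation}
\label{eqb}
\frac{n^n}{n!}\,W_n=\sum_{r_1+\dots+r_k=n}\ \prod_{l=1}^k\psi(r_l)\ \Big(\sum_{s=0}^ng(s)g(n-s)\,[y^s]\prod_{l=1}^kH_{r_l}(y,1)\Big)^m,
\end{equation}
where $[y^s]$ extracts the coefficient of $y^s$.

Suppose that $n\equiv k\pmod p$. In a term of (\ref{eqb}) that is nonzero modulo $p$, each $r_l$ is either $0$ or of the form $1+pw_l$ with $w_l\in V$. The number of nonzero $r_l$ is then congruent to $k$, and hence equals $k$, because $k<p$. By (\ref{cong1}), the expression in parentheses is congruent to
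$$\sum_{A\subset\{1,\dots,k\}}g(r_A)\,g(n-r_A),\qquad\text{where } r_A:=|A|+p\sum_{l\in A}w_l.$$
Only sets of size $0$, $2$, $k-2$ or $k$ contribute, and these sizes are distinct since $k\ge5$. The empty set and the full set contribute $1$ each. The sets of size $2$ contribute $e(w)$ in total, and so do their complements. The sum is therefore $2(1+e(w))$.

Adding (\ref{eqb}) over all $n\equiv k\pmod p$ with $n\le k(1+3pv^3)$ thus gives $2^mM_m$ modulo $p$, which determines $M_m$ modulo $p$. Lemma \ref{lem1} computes each term with queries from class (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem1}.}

We need to know how a leaf depends on its arity. Define $L_0(z):=1$ and
\begin{equation}
\label{eqL}
L_s(z):=\sum_{j=0}^s\binom sj s^{-j}\,(z-1)^{\overline j}\qquad(s\ge1),
\end{equation}
where $y^{\overline j}:=y(y+1)\cdots(y+j-1)$. Hurwitz's multinomial extension of Abel's identity \cite[Equation (35), p.25]{RIO}, with all its shifts set to zero, states that for every positive integer $K$,
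\begin{equation}
\label{eqH}
\sum_{j_1+\dots+j_K=s}\frac{s!}{j_1!\cdots j_K!}\prod_{l=1}^K\left(\frac{j_l}{s}\right)^{j_l}=L_s(K).
\end{equation}
This way of evaluating the sum was used by Younsi and Lacasse \cite{YL} for $K=2$ and $K=3$, and an equivalent formula for the multinomial NML appears in \cite{MM3}. By (\ref{eqML}) and (\ref{eqH}), summing over the values of a leaf of arity $K$ attached to $u$ produces the factor $\prod_jL_{n^u_j}(K)$.

The point of (\ref{eqH}) for us is that its right-hand side makes sense for every real $K$. We will use values of $K$ close to its zeros.

\begin{lemma}
\label{lem3}
For every $s\ge1$, the polynomial $L_s$ has a simple zero at $0$. For every $s\ge2$, it also has a simple zero $\kappa_s\in[-3,-2)$ such that $L_t(\kappa_s)\neq0$ for all $t\neq s$. The number $\kappa_s$ can be computed to $b$ binary digits in time polynomial in $s$ and $b$.
\end{lemma}

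\begin{proof}
We have
$$L_s(1-y)=\sum_{j=0}^s\binom sj\binom yj\,j!\,(-s)^{-j}.$$
This is the Charlier polynomial of degree $s$ for the Poisson distribution with mean $s$ \cite[Section 2.81]{SZE}. The zeros of an orthogonal polynomial are simple \cite[Theorem 3.3.1]{SZE}, so all the zeros of $L_s$ are simple.

At $z=0,-2,-3$, the sum (\ref{eqL}) has at most five nonzero terms, and adding them gives
$$L_s(0)=0,\qquad L_s(-2)=-\frac2{s^2},\qquad L_s(-3)=\frac{3(s-2)}{s^3}\qquad(s\ge1).$$
Hence $\kappa_2:=-3$ has the required property. For $s\ge3$, the polynomial $L_s$ changes sign on $[-3,-2]$, and we let $\kappa_s\in(-3,-2)$ be the zero found by bisection. It remains to show that a point of $(-3,-2)$ is a zero of at most one $L_s$.

Let $\phi(y):=y-\log(1+y)$. For $s\ge1$ and $\operatorname{Re}z>1$, Euler's integral and (\ref{eqL}) give
$$\Gamma(z-1)L_s(z)=\int_0^\infty\left(1+\frac ys\right)^se^{-y}y^{z-2}\,dy=s^{z-1}\int_0^\infty e^{-s\phi(y)}y^{z-2}\,dy.$$
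The cubic Taylor polynomial of $e^{-s\phi(y)}$ at $0$ is
$$T_s(y)=\sum_{j=0}^3T_{s,j}\,y^j=1-s\left(\frac{y^2}2-\frac{y^3}3\right).$$
We can therefore write $s^{1-z}\Gamma(z-1)L_s(z)$ as
$$\int_0^1\big(e^{-s\phi(y)}-T_s(y)\big)y^{z-2}\,dy+\int_1^\infty e^{-s\phi(y)}y^{z-2}\,dy+\sum_{j=0}^3\frac{T_{s,j}}{z+j-1}.$$
Both expressions are meromorphic in $\operatorname{Re}z>-3$, so they agree there. Fix $z\in(-3,-2)$. Then $1/(z+j-1)=-\int_1^\infty y^{z+j-2}\,dy$ for $j\le3$, and consequently
$$s^{1-z}\,\Gamma(z-1)L_s(z)=J(s):=\int_0^\infty\big(e^{-s\phi(y)}-T_s(y)\big)y^{z-2}\,dy.$$
The integral converges for every real $s\ge0$. Since $T_s$ is affine in $s$ and $\phi(y)>0$ for $y>0$, the function $J$ is strictly convex. Also $J(0)=0$, so $J$ has at most one positive zero. As $\Gamma(z-1)$ is finite and nonzero, at most one $L_s$ vanishes at $z$.
\end{proof}

With these zeros at hand, we can build arbitrary weights out of leaves.

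\begin{proof}[Proof of Lemma \ref{lem1}]
Let $N$ be the number of vertices of $\mathcal T$. Attach $n$ leaves, of arities $z_{u,1},\dots,z_{u,n}$, to each vertex $u$. By (\ref{eqH}), the sum $C$ of the enlarged tree is
$$\Xi(z):=\sum_x\widehat P(x)\prod_u\prod_{j=1}^{K_u}\prod_{t=1}^nL_{n^u_j}(z_{u,t}),$$
where $x$ ranges over the samples for $\mathcal T$. This is a polynomial in $z=(z_{u,t})$ of total degree at most $\Delta:=n^2N$. The oracle evaluates it at positive integer points of polynomial magnitude.

\medskip
\noindent\textit{Step 1: $W_n$ is a coefficient of $\Xi$ along a curve.} By Lemma \ref{lem3}, the numbers
$$\beta_1:=\prod_{t=2}^n\kappa_t,\qquad\beta_s:=L_s'(0)\,L_s'(\kappa_s)\prod_{\substack{2\le t\le n\\t\neq s}}L_s(\kappa_t)\quad(2\le s\le n)$$
are nonzero. Define real polynomials in a variable $\eta$ by
$$Z_{u,1}(\eta):=\frac{f_u(1)}{\beta_1}\,\eta,\qquad Z_{u,t}(\eta):=\kappa_t+\frac{\beta_1f_u(t)}{\beta_tf_u(1)}\,\eta^{t-1}\quad(2\le t\le n).$$
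We claim that
\begin{equation}
\label{eqweights}
\prod_{t=1}^nL_s(Z_{u,t}(\eta))=f_u(s)\,\eta^s+O(\eta^{s+1})\qquad(0\le s\le n).
\end{equation}
This is clear for $s=0$, and for $s=1$ it follows from $L_1(z)=z$. For $s\ge2$, the factors with $t=1$ and $t=s$ are
$$L_s'(0)\,\frac{f_u(1)}{\beta_1}\,\eta+O(\eta^2)\qquad\text{and}\qquad L_s'(\kappa_s)\,\frac{\beta_1f_u(s)}{\beta_sf_u(1)}\,\eta^{s-1}+O(\eta^s),$$
and each other factor is $L_s(\kappa_t)+O(\eta)$. Multiplying them gives (\ref{eqweights}). Since the counts at each vertex add up to $n$, it follows that
\begin{equation}
\label{eqcurve}
\Xi(Z(\eta))=W_n\,\eta^{nN}+O(\eta^{nN+1}).
\end{equation}

\medskip
\noindent\textit{Step 2: the coefficients of $\Xi$.} Write $\|F\|$ for the sum of the absolute values of the coefficients of a polynomial $F$. This norm is submultiplicative. From $\|(z-1)^{\overline j}\|\le2^{\overline j}$ and (\ref{eqH}), we get $\|L_s\|\le L_s(3)\le3^s$. Since $\widehat P\le1$, this gives
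$$\|\Xi\|\le3^{\Delta}\prod_uK_u^n.$$
Note also that $s^sL_s$ is monic with integer coefficients. Each summand of $\Xi$ is a product of one factor for each of the $(n+1)N$ vertices of the enlarged tree. Such a factor has integer coefficients after multiplication by a number $\prod_ir_i^{r_i}$ with $\sum_ir_i=n$, and this number divides $(n!)^n$. Therefore $D\,\Xi$ has integer coefficients, where $D:=(n!)^{n(n+1)N}$.

\medskip
\noindent\textit{Step 3: evaluating $\Xi$ at rational points.} Let $z=a/q$, where $a$ is an integer vector and $q$ is a positive integer, both given in binary. The polynomial $G(q,a):=Dq^\Delta\,\Xi(a/q)$ has integer coefficients. By Step 2, we have $|G(q,a)|<2^B$ for an explicit $B$ that is polynomial in $\sigma$ and in the length of $(q,a)$.

For a prime $\ell$ not dividing $q$, let $\widetilde z$ be the vector with entries in $\{2,\dots,\ell+1\}$ such that $q\widetilde z\equiv a\pmod\ell$. Then
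$$G(q,a)\equiv G(q,q\widetilde z)=Dq^\Delta\,\Xi(\widetilde z)\pmod\ell,$$
and one query gives the right-hand side. The first $B+1$ primes not dividing $q$ are among the first $B+1+\lfloor\log_2q\rfloor$ primes, so their magnitude is polynomial. Their product is at least $2^{B+1}$. The Chinese remainder theorem thus recovers $G(q,a)$, and hence $\Xi(z)$, in polynomial time.

\medskip
\noindent\textit{Step 4: rounding.} The coefficients of $Z$ may be irrational, so we must approximate them. For $t\le n$, the number $\kappa_t$ is a zero of the monic integer polynomial $t^tL_t$. It is therefore an algebraic integer of degree at most $n$, and its conjugates have modulus at most $\|t^tL_t\|\le(3n)^n$. If $F$ is an integer polynomial of degree at most $n$ with $F(\kappa_t)\neq0$, then the product of the values of $F$ at these conjugates is a nonzero integer. Hence
$$\big(\|F\|\,(3n)^{n^2}\big)^{-n}\le|F(\kappa_t)|\le\|F\|\,(3n)^{n^2}.$$
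Apply this to $s^sL_s$ and to its derivative, and note that $s^sL_s'(0)$ is a nonzero integer of modulus at most $(3n)^n$. We find that $|\beta_s|$ and $1/|\beta_s|$ are at most $2^{n^{O(1)}}$.

It follows that $\|Z_{u,t}\|+1\le\Theta$ for all $u$ and $t$, where $\Theta$ is an explicit number with polynomially many digits. Together with Lemma \ref{lem3}, it also follows that for $0<\delta<1$ we can compute rational polynomials $\widetilde Z_{u,t}$ of degree at most $n$ with $\|Z_{u,t}-\widetilde Z_{u,t}\|\le\delta$, in time polynomial in the input and in $\log(1/\delta)$. Replacing the factors of each monomial one at a time gives
$$\|\Xi(Z)-\Xi(\widetilde Z)\|\le\|\Xi\|\,\Delta\,\Theta^{\Delta-1}\,\delta.$$
The polynomial $\Xi(\widetilde Z(\eta))$ has degree at most $n\Delta$, so we can compute it exactly by Step 3 and interpolation. By (\ref{eqcurve}), its coefficient of $\eta^{nN}$ differs from $W_n$ by at most the last bound.

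Finally, let $Q$ be a common denominator of the values of the weights. Then $DQ^{nN}W_n$ is an integer. A choice of $\delta$ with polynomially many digits makes the error smaller than $1/(2DQ^{nN})$, and rounding gives $W_n$ exactly.
\end{proof}

\subsection{Proof of Lemma \ref{lem2}.}

We use the argument behind Lucas's theorem.

\begin{proof}
Let $r=d+pt$ with $d\in\{1,2\}$, so that $d<p$. Modulo $p$, we have
$$(w_1+\dots+w_k)^r\equiv(w_1+\dots+w_k)^d\,(w_1^p+\dots+w_k^p)^t.$$
The multinomial coefficient $\binom rj$ therefore vanishes modulo $p$ unless $j=\alpha+p\gamma$ for vectors $\alpha$ and $\gamma$ of non-negative integers with sums $d$ and $t$. In that case $\alpha$ and $\gamma$ are uniqu, and $\binom rj\equiv\binom d\alpha\binom t\gamma$. Furthermore, $\prod_lj_l^{j_l}$ vanishes modulo $p$ whenever $\alpha_l=0<\gamma_l$ for some $l$. So only the terms in which the support of $\gamma$ is contained in that of $\alpha$ remain.

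If $\alpha$ is supported on one index $l$, then the corresponding term is $(rw_l)^r\equiv(dw_l)^r$. This is the only possibility when $d=1$, which gives (\ref{cong1}). When $d=2$, we may also have $\alpha_l=\alpha_{l'}=1$ for some $l<l'$. Then $j_l\equiv j_{l'}\equiv1$, and the corresponding terms add up to
$$2w_lw_{l'}\sum_{i=0}^t\binom ti w_l^{pi}w_{l'}^{p(t-i)}=2w_lw_{l'}\,(w_l^p+w_{l'}^p)^t.$$
This gives (\ref{cong2}).
\end{proof}

\subsection{Conclusion.}

The next theorem states the answer to Problem \ref{prob}. Part (i) is essentially known (\cite{KWM}, \cite{MM1}, \cite{MM2}), and we include it to show that parts (ii) and (iii) are sharp.

\begin{theorem}
\label{mainthm}
Consider the problem of computing $C=\sum_x\widehat P(x)$ for a Bayesian tree with sample size $n$ and arities $K_u$. Let $\sigma=n+\sum_uK_u$, and let $K$ be the largest arity of an internal vertex.
\begin{enumerate}[\upshape (i)]
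\item The problem can be solved in time $\sigma^{O(K)}$, and in time $\sigma^{O(1)}$ for trees with one internal vertex.
\item The problem is \#P-hard under polynomial time Turing reductions, even for unary inputs and trees with two internal vertices.
\item Under the Exponential Time Hypothesis, the problem cannot be solved in time $F(K)\,\sigma^{o(K)}$ for any computable function $F$. This holds even for trees of depth two in which every internal vertex other than the root has arity $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $\mu_u(r)$ be the sum, over the values of the subtree rooted at $u$, of the product of the factors of (\ref{eqML}) belonging to that subtree, given that the parent of $u$ has count vector $r$. For a leaf, $\mu_u(r)=\prod_iL_{r_i}(K_u)$. For an internal vertex,
$$\mu_u(r)=\sum_c\Big([w^c]\prod_ir_i^{-r_i}H_{r_i}(w_1,\dots,w_{K_u})\Big)\prod_{\widetilde u\text{ child of }u}\mu_{\widetilde u}(c),$$
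where $c$ ranges over the count vectors of $u$. Treating the root as the child of a constant variable, we have $C=\mu_o((n))$. Each table and each polynomial here has at most $(n+1)^K$ entries, all of polynomial length, which gives the first bound. If the root is the only internal vertex, then
$$C=\frac{n!}{n^n}\,[y^n]\Big(\sum_{s=0}^n\frac{s^s}{s!}\,y^s\prod_{u\neq o}L_s(K_u)\Big)^{K_o},$$
which gives the second.

For (ii), take a $k\times k$ matrix of zeros and ones. Form the graph whose vertices are its $k^2$ entries, two entries being adjacent when both equal $1$ and they share no row or column. The number of $k$-cliques is the permanent of the matrix, which is \#P-hard to compute \cite{VAL1}. Now apply Proposition \ref{prop} with class (a).

For (iii), we use the theorem of Chen, Huang, Kanj and Xia \cite{CHKX}: under the Exponential Time Hypothesis, no algorithm decides in time $F(k)\,v^{o(k)}$, with $F$ computable, whether a graph with $v$ vertices has a $k$-clique. Proposition \ref{prop} with class (b) reduces this question to $v^{O(1)}$ instances with $K=k$ and $\sigma=v^{O(1)}$.
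\end{proof}

\begin{remark}
Parts (ii) and (iii) carry over to the learning tasks of Section \ref{sec1}. A sample of $n$ identical observations has NML probability $1/C$, which is a product of $n$ predictive probabilities. Running the exact minimax predictor is therefore at least as hard as computing $C$. The same is true of computing the minimax regret $\log C$ to $b$ digits with a running time polynomial in $b$, since $C$ is a fraction of polynomial length with a known denominator. The theorem does not rule out approximating $\log C$ within $\varepsilon$ in time polynomial in $\sigma$ and $1/\varepsilon$, and we do not know whether this is possible.
\end{remark}

\bibliographystyle{amsplain}

\begin{thebibliography}{99}

\bibitem{CHKX}
J. Chen, X. Huang, I.A. Kanj, G. Xia,
Strong computational lower bounds via parameterized complexity,
\textsl{J. Comput. System Sci.},
\textbf{72} (2006),
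1346--1367.

\bibitem{CL}
C.K. Chow, C.N. Liu,
Approximating discrete probability distributions with dependence trees,
\textsl{IEEE Trans. Inform. Theory},
\textbf{14} (1968),
462--467.

\bibitem{GR}
P. Gr\"unwald, T. Roos,
Minimum description length revisited,
arXiv:1908.08484.

\bibitem{KOI}
M. Koivisto,
Parent assignment is hard for the MDL, AIC, and NML costs,
In \textsl{Proceedings of the 19th Annual Conference on Learning Theory},
2006.

\bibitem{KM}
P. Kontkanen, P. Myllym\"aki,
A linear-time algorithm for computing the multinomial stochastic complexity,
\textsl{Inform. Process. Lett.},
\textbf{103} (2007),
227--233.

\bibitem{KWM}
P. Kontkanen, H. Wettig, P. Myllym\"aki,
NML computation algorithms for tree-structured multinomial Bayesian networks,
\textsl{EURASIP J. Bioinform. Syst. Biol.},
2007.

\bibitem{MM1}
T. Mononen, P. Myllym\"aki,
Fast NML computation for naive Bayes models,
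In \textsl{Proceedings of the 10th International Conference on Discovery Science},
2007.

\bibitem{MM2}
T. Mononen, P. Myllym\"aki,
Computing the NML for Bayesian forests via matrices and generating polynomials,
In \textsl{Proceedings of the IEEE Information Theory Workshop},
2008.

\bibitem{MM3}
T. Mononen, P. Myllym\"aki,
Computing the multinomial stochastic complexity in sub-linear time,
In \textsl{Proceedings of the 4th European Workshop on Probabilistic Graphical Models},
2008.

\bibitem{RIO}
J. Riordan,
\textsl{Combinatorial Identities},
Wiley, New York,
1968.

\bibitem{RIS}
J. Rissanen,
Fisher information and stochastic complexity,
\textsl{IEEE Trans. Inform. Theory},
\textbf{42} (1996),
40--47.

\bibitem{SHT}
Yu.M. Shtarkov,
Universal sequential coding of single messages,
\textsl{Probl. Inf. Transm.},
\textbf{23} (1987).

\bibitem{SLJR}
T. Silander, J. Lepp\"a-aho, E. J\"a\"asaari, T. Roos,
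Quotient normalized maximum likelihood criterion for learning Bayesian network structures,
In \textsl{Proceedings of the 21st International Conference on Artificial Intelligence and Statistics},
2018.

\bibitem{SRKM}
T. Silander, T. Roos, P. Kontkanen, P. Myllym\"aki,
Factorized normalized maximum likelihood criterion for learning Bayesian network structures,
In \textsl{Proceedings of the 4th European Workshop on Probabilistic Graphical Models},
2008.

\bibitem{SZE}
G. Szeg\H{o},
\textsl{Orthogonal Polynomials},
4th edition, American Mathematical Society, Providence,
1975.

\bibitem{VAL1}
L.G. Valiant,
The complexity of computing the permanent,
\textsl{Theoret. Comput. Sci.},
\textbf{8} (1979),
189--201.

\bibitem{VAL2}
L.G. Valiant,
The complexity of enumeration and reliability problems,
\textsl{SIAM J. Comput.},
\textbf{8} (1979),
410--421.

\bibitem{YL}
M. Younsi, A. Lacasse,
A combinatorial conjecture from PAC-Bayesian machine learning,
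arXiv preprint,
2020.

\end{thebibliography}

\end{document}
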